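# Limits of threshold selection by minimization for censored heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $k$ of top observations in tail estimation is often selected by minimizing a criterion, such as the empirical variance of trimmed Hill statistics, and rescaling the minimizer. We determine how accurate this can be. The setting is a smooth Hall-type model under random right-censoring, with second-order parameter $\rho<0$, and regular square-integrable kernel estimators with non-zero leading bias. For scale-invariant criteria that use the top $k$ data and not the sample size $n$, no constant multiple of the minimizer is consistent for the optimal $k$, at any distribution in the model. If the minimizers exceed the optimum by at most a slowly varying factor $T\ge1$, the relative error cannot be of smaller order than $T^{\rho-1/2}$. When $\rho$ is unknown and $T\to\infty$, a further factor $\log T$ is lost at all but countably many $\rho$. Both orders are attained by variances of the untrimmed plot, for $T$ growing regularly up to the order $(\log n)^{1/(1-2\rho)}$. We also obtain a consistent closed-form choice of $k$ that uses the plot alone. Its rate $(\log n)^{-1/2}$ is optimal over the class of asymptotically Gaussian plots for which it is proved.

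*Keywords:* threshold selection; right-censored data; kernel estimators; lower bounds

## 1. Introduction

Tail estimation from randomly right-censored data goes back to Beirlant et al. (2007) and Einmahl et al. (2008). For heavy tails many estimators are now available, see e.g. Worms and Worms (2014), Bladt et al. (2021), Bladt and Rodionov (2023) and Necir et al. (2026). All of them require a choice of the number $k$ of top observations. Belzile and Davison (2026) review more than forty proposals for this choice with complete data.

In the censoring model one observes $n$ independent copies of
$$Z=\min\{X,C\},\qquad e=1\{X\le C\},$$
where $X$ and $C$ are independent, continuous and of Pareto type. Let $Q$ be the quantile function of $Z$, and put
$$\gamma(u)=-u\frac{d}{du}\log Q(1-u),\qquad \pi(u)=\mathbb P(e=1\mid Z=Q(1-u)).$$
We assume that these functions exist and are continuous for small $u$, and that as $u\downarrow0$
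$$\gamma(u)=\xi_z\{1+d_1u^r+O(u^{r+\eta})\},\qquad \pi(u)=p+d_2u^r+O(u^{r+\eta}),\tag{H}$$
with $\xi_z,r,\eta>0$ and $0<p<1$. This is a smooth version of the condition of Hall and Welsh (1985), satisfied for instance by Burr and Fréchet variables. The extreme value index of $X$ is $\xi=\xi_z/p$, and the second-order parameter is $\rho=-r$. Throughout, $\nu=1+2r$.

Write $Z_{1,n}\le\dots\le Z_{n,n}$ for the order statistics, $e_{j,n}$ for their indicators, and
$$V_j=j\log\frac{Z_{n-j+1,n}}{Z_{n-j,n}},\qquad Y_j=(V_j,e_{n-j+1,n}),\qquad p_k=\frac1k\sum_{j=1}^ke_{n-j+1,n}.$$
By trimming and averaging, Bladt et al. (2021) arrived at the estimators
$$H_k=\frac1k\sum_{j=1}^k\mathcal K\Big(\frac j{k+1},p_k\Big)V_j,\tag{1}$$
which extend those of Csörgő et al. (1985). The kernel $\mathcal K(u,q)=1/q$ gives the censored Hill estimator. For square-integrable kernels the asymptotic mean squared error has the form $\sigma^2/k+b^2(k/n)^{2r}$. If $b\neq0$, it is minimal at
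$$k_n=a\,n^{2r/\nu},\qquad a=\{\sigma^2/(2rb^2)\}^{1/\nu}.\tag{2}$$

For the censored Hill estimator, Bladt et al. (2021) proposed to minimize over $k$ the empirical variance of the lower-trimmed Hill statistics of Bladt et al. (2020), and to multiply the minimizer by a factor depending on $\rho$ and $p$. The factor is derived from the minimizer of the *expected* variance. They left open how to choose $k$ optimally for a general kernel.

For some other criteria the random minimizer is known to keep fluctuating in the limit. This was found by Wager (2014) for his own rule, and by Drees et al. (2020) for the minimum distance rule of Clauset et al. (2009). These results concern one criterion at a time and leave open whether a better one would succeed. Consistent selectors exist for complete data, see Hall and Welsh (1985), Drees and Kaufmann (1998), Danielsson et al. (2001) and Beirlant et al. (2002). They combine an estimate of $\rho$ with variance and bias formulas for the estimator at hand.

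In this paper we bound the accuracy of all rules that minimize finitely many criteria depending only on $Y_1,\dots,Y_k$. The bounds are governed by how far beyond $k_n$ the minimizers lie. In particular the trimming selector is inconsistent for $k_n$, and no other criterion of this kind repairs it. We then attain the bounds by iterating an averaging operation. This also gives a single consistent rule for all regular square-integrable kernels with $b\ne0$, which needs no estimate of $\rho$, $p$ or $\sigma^2$ and no knowledge of the kernel.

Section 2 defines the rules and Section 3 provides two asymptotic representations. The lower bounds are derived in Section 4 and attained in Section 5. Each theorem is stated at the end of its proof.

## 2. Selection rules for $k$

### 2.1. Minimization rules

A *criterion* is a sequence of measurable functions $\Psi_k(Y_1,\dots,Y_k)\in(-\infty,\infty]$, $k\ge1$. This covers every scale-invariant statistic of the top $k+1$ observations and the top $k$ indicators.

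A *minimization rule* consists of finitely many criteria and a measurable map $\phi$. Let $\hat\kappa_1,\dots,\hat\kappa_d$ be the smallest minimizers of the criteria over $1\le k\le u_n$. The *depth* and the output of the rule are
$$\hat\kappa=\max_i\hat\kappa_i,\qquad \hat k=\phi(\hat\kappa_1,\dots,\hat\kappa_d;Y_1,\dots,Y_{\hat\kappa})>0.$$
The criteria and $\phi$ may not depend on $n$, but they may depend on the true distribution. We take $u_n=\lfloor n/\log n\rfloor$. The arguments of Section 4 apply unchanged to any larger $u_n\le n-1$.

The trimmed variance and the Kolmogorov–Smirnov distance are criteria. First and last passage times of a test statistic over a fixed boundary are also minimizers of criteria.

For $K\le u_n$, let $\hat k^K$ be the output when every search is restricted to $k\le K$. It is a function of $Y_1,\dots,Y_K$ that does not involve $n$, and
$$\hat k=\hat k^K\quad\text{on }\{\hat\kappa\le K\}.\tag{3}$$
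The event $\{\hat\kappa\le K\}$ depends on the whole search range, so $\hat\kappa$ need not be a stopping time. Relation (3) reflects that each minimizer is an honest time, cf. Barlow (1978). It is all that the lower bounds will use.

### 2.2. Averaging the plot

We regard the estimates as a function $H(x)=H_{\lceil x\rceil}$, $0<x\le u_n$, called the *plot*. Define
$$Af(x)=\frac1x\int_0^xf(y)\,dy,\qquad \Delta f=f-Af.$$
For fixed $q$, and up to a Riemann approximation, $A$ turns a kernel into $\int_u^1\mathcal K(v,q)\,dv/v$. This is the transform that Bladt et al. (2021) obtain by averaging over the amount of trimming.

The operator $\Delta$ removes constants and multiplies $x^r$ by $r/(1+r)$. Next let $G$ be a centred stationary Gaussian process with continuous paths. Its supremum over a unit interval is integrable, so $G(t)=O(1+|t|)$ almost surely by the Borel–Cantelli lemma. A substitution gives
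$$\Delta\{x^{-1/2}G(\log x)\}=x^{-1/2}\widetilde G(\log x),\qquad \widetilde G(t)=G(t)-\int_0^\infty \mathrm e^{-s/2}G(t-s)\,ds.\tag{4}$$
This filter has transfer function $(i\omega-\frac12)/(i\omega+\frac12)$, of modulus one, so $\widetilde G$ has the same law as $G$. This is a form of the isometry of Brown et al. (1965), see also Jeulin and Yor (1990). Thus $\Delta$ shrinks the bias of a plot and preserves the law of its noise.

Call $\ell:[1,\infty)\to[0,\infty)$ a *window* if $\ell(1)=0$, $\ell(x)\to\infty$ and
$$0\le\ell(y)-\ell(x)\le\log(y/x),\qquad x\le y.$$
Windows are slowly varying and can grow arbitrarily slowly. The largest one is $\log$. For $m=1,2$ put
$$S_m(x;\ell)=\frac1x\Big\{1+\int_{x\mathrm e^{-\ell(x)}}^x\{\Delta^mH(y)\}^2\log^{m-1}(x/y)\,dy\Big\},\tag{5}$$
and let $\hat\kappa_m(\ell)$ be its smallest minimizer over the integers $1\le k\le u_n$. The constant $1$ only serves to exclude minima at very small $k$. For the estimators (1), these are criteria in the sense of Section 2.1.

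Since $x\{A(H^2)-(AH)^2\}$ has derivative $(\Delta H)^2$, we have
$$S_1(k;\log)=\frac1k+\frac1k\sum_{j=1}^k\Big(H_j-\frac1k\sum_{i=1}^kH_i\Big)^2,$$
which is essentially the empirical variance of the untrimmed plot. Minimizing such a dispersion is a heuristic of Reiss and Thomas (2007). Averages of the Hill plot were used for smoothing by Resnick and Stărică (1997) and for bias estimation by Schneider et al. (2021).

## 3. Asymptotic representations

We assume (H) in this section and write $c$ for generic positive constants. An $O_p$ term containing a running index is uniform in that index: the supremum of the ratio is bounded in probability.

We may generate the data from independent standard exponential variables $E_j$ and uniform variables $W_j$ through
$$U_j=\exp\Big(-\sum_{i=j}^n\frac{E_i}i\Big),\qquad V_j=j\int_{U_j}^{U_{j+1}}\gamma(u)\frac{du}u,\qquad e_{n-j+1,n}=1\{W_j\le\pi(U_j)\}.$$
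Here $U_1<\dots<U_n$ are uniform order statistics. Only indices $j\le n/\log n$ will occur, and changing $\gamma,\pi$ away from zero affects these with vanishing probability. So we may assume that the bounds in (H) hold on $(0,1)$, and that $\gamma$, $1/\gamma$, $1/\pi$ and $1/(1-\pi)$ are bounded.

### 3.1. The top spacings

Let $P_{n,K}$ be the law of $(Y_1,\dots,Y_K)$. Under $\widetilde P_{n,K}$, let all $2K$ coordinates be independent, with $V_j$ exponential with mean $\xi_z\{1+d_1(j/n)^r\}$ and the $j$th indicator Bernoulli with mean $p+d_2(j/n)^r$. This is a censored version of the exponential regression model in Beirlant et al. (2002). We need it in total variation, in the spirit of Drees (2001).

Given $U_{j+1},\dots,U_n$, the pair $Y_j$ is a competing risks observation. Its two hazards at time $v$ are $\lambda_1=\pi/\gamma$ and $\lambda_0=(1-\pi)/\gamma$, evaluated at the $u$ that solves $v=j\int_u^{U_{j+1}}\gamma(s)\,ds/s$. Under $\widetilde P_{n,K}$ the hazards are constants $\lambda_{ij}$. The mean conditional Kullback–Leibler divergence is therefore
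$$\mathbb E\int_0^{V_j}\sum_{i=0}^1\Big(\lambda_i\log\frac{\lambda_i}{\lambda_{ij}}-\lambda_i+\lambda_{ij}\Big)dv\le c\sum_{i=0}^1\mathbb E\{\lambda_i(U_j)-\lambda_{ij}\}^2.$$
Here we used that $\mathbb E\int_0^{V_j}f(v)\,dv=\mathbb E\{f(V_j)\gamma(U_j)\}$, because the total hazard is $1/\gamma$.

By (H), $|\lambda_i(u)-\lambda_{ij}|\le c\{|u^r-(j/n)^r|+u^{r+\eta}\}$. Moreover $\mathbb EU_j^s=(j/n)^s\{1+O(1/j)\}$ for each $s>0$. Condition on $U_{K+1}$, apply the chain rule from $j=K$ down to $j=1$, and use convexity. For $K\le n/\log n$ this gives
$$\mathrm{KL}(P_{n,K},\widetilde P_{n,K})\le c\{(K/n)^{2r}+K(K/n)^{2r+2\eta}\}.$$
By Pinsker's inequality $d_{TV}\le(\mathrm{KL}/2)^{1/2}$,
$$d_{TV}(P_{n,K},\widetilde P_{n,K})\to0\qquad\text{whenever }K\le n^{2r/\nu+o(1)}.\tag{6}$$

Now consider two such product laws, with $(j/n)^r$ replaced by numbers $x_j$ and $x_j'$ that tend to zero uniformly. Their divergence is $(I/2+o(1))\sum(x_j-x'_j)^2$, where $I=d_1^2+d_2^2/\{p(1-p)\}$. Hence
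$$d_{TV}\le\Big(\frac12+o(1)\Big)\Big\{I\sum_{j=1}^K(x_j-x_j')^2\Big\}^{1/2}.\tag{7}$$

### 3.2. Kernel plots

We say that a plot has property (P) if it can be realized so that, for $1\le x\le u_n$,
$$H(x)=\xi+x^{-1/2}G(\log x)+b(x/n)^r+O_p(\varepsilon_x),\qquad \varepsilon_x=x^{-1/2-\eta}+(x/n)^{r+\eta}.\tag{P}$$
Here $r>0$ and $0<\eta<1/2$. The process $G$ is centred, stationary and Gaussian, with a fixed law, continuous paths, variance $\sigma^2>0$ and square-integrable covariance function. Since $H$ is constant on $(0,1]$ and $G(t)=O(1+|t|)$, the expansion extends to $0<x<1$.

Let $\mathcal K$ be finite on $(0,1)\times[0,1]$, with any convention at $q=0$. Assume that for some $\alpha\in(0,1/2)$ and all $q$ near $p$,
$$\int_0^1\mathcal K(u,q)\,du=\frac1q,\qquad|\partial_u^i\partial_q^j\mathcal K(u,q)|\le c\{u(1-u)\}^{-\alpha-i},\quad i\le1,\ j\le2.\tag{K}$$
We verify (P) for (1), decreasing $\eta$ when needed. Treating $k\le n^{r/(1+r)}$ and $k>n^{r/(1+r)}$ separately shows that
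$$k^{-1/4}(k/n)^r\le k^{-1}+(k/n)^{r+\eta}.\tag{8}$$
The series $\sum(E_i-1)i^{-3/4}$ converges almost surely, so partial summation gives $\log(nU_j/j)=O_p(j^{-1/4})$. With (H) and (8), and writing $\tau_j=j^{-1}+(j/n)^{r+\eta}$,
$$V_j=\xi_zE_j\{1+d_1(j/n)^r+O_p(\tau_j)\},\qquad \pi(U_j)=p+d_2(j/n)^r+O_p(\tau_j).\tag{9}$$

By Komlós et al. (1976), the partial sums of standardized i.i.d. variables with an exponential moment can be coupled with a Brownian motion so that the difference at time $k$ is almost surely $O(\log k)$. Let $B_1$ and $B_2$ be independent Brownian motions so coupled with the $E_j$ and the $1\{W_j\le p\}$.

Let $f$ satisfy $|f^{(i)}(u)|\le c\{u(1-u)\}^{-\alpha-i}$ for $i=0,1$, and put
$$G_f(t)=\mathrm e^{-t/2}\int_0^{\mathrm e^t}f(y\mathrm e^{-t})\,dB_1(y).$$
This process is stationary with covariance $O(\mathrm e^{-(1/2-\alpha)|t|})$, and $\mathbb E\{G_f(t+h)-G_f(t)\}^2=O(h^{1-2\alpha})$. By Kolmogorov's criterion it has a Hölder norm on $[t,t+1]$ with finite mean. That norm is then almost surely $O(1+|t|)$.

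Let $f_k$ be the step function equal to $f(j/(k+1))$ on $((j-1)/k,j/k]$. Its supremum and total variation are $O(k^\alpha)$, while $\|f_k-f\|_1=O(k^{\alpha-1})$ and $\|f_k-f\|_2=O(k^{\alpha-1/2})$. Replace the $E_j-1$ by increments of $B_1$, using partial summation. Then replace $f_k$ by $f$, which leaves a Gaussian error with standard deviation $O(k^{\alpha-1})$. We get
$$\frac1k\sum_{j=1}^kf\Big(\frac j{k+1}\Big)E_j=\int_0^1f+k^{-1/2}G_f(\log k)+O_p\big(k^{\alpha-1}\log(k+1)\big).$$
Apply this to $f(u)$ and to $u^rf(u)$. In (9), the remainder $j^{-1}$ contributes $O_p(k^{\alpha-1}\log(k+1))$, and the other remainder contributes $O_p((k/n)^{r+\eta})$ by the Cauchy–Schwarz inequality. With (8),
$$\frac1k\sum_{j=1}^kf\Big(\frac j{k+1}\Big)V_j=\xi_z\Big\{\int_0^1f+\frac{G_f(\log k)}{\sqrt k}+d_1\Big(\frac kn\Big)^r\int_0^1u^rf(u)\,du\Big\}+O_p(\varepsilon_k).\tag{10}$$

Next write the $j$th indicator as $1\{W_j\le p\}+\pi(U_j)-p+\zeta_j$. Given the $U_j$, the $\zeta_j$ are independent and centred, and $\mathbb E\zeta_j^2\le c(j/n)^r$. The Hájek–Rényi inequality gives $k^{-1}\sum_{j\le k}\zeta_j=O_p(k^{-7/16}(k/n)^{r/2})$. This rate is at most $k^{-5/8}+k^{-1/4}(k/n)^r$, so that
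$$p_k=p+\sqrt{p(1-p)}\,\frac{B_2(k)}k+\frac{d_2}{1+r}\Big(\frac kn\Big)^r+O_p(\varepsilon_k).\tag{11}$$

For large $k_0$, (11) keeps $p_k$ near $p$ for all $k_0\le k\le u_n$, with probability arbitrarily close to one. The terms with $k<k_0$ are tight and can be absorbed in the remainder. For the others, expand $\mathcal K(u,p_k)$ to second order around $p$, and apply (10) to $\mathcal K(\cdot,p)$, $\partial_q\mathcal K(\cdot,p)$ and $\{u(1-u)\}^{-\alpha}$. We have $\int_0^1\partial_q\mathcal K(u,p)\,du=-p^{-2}$, and all quadratic terms are $O_p(k^{-2/3}+(k/n)^{2r})$. Therefore
$$H_k=\frac1k\sum_{j=1}^k\mathcal K\Big(\frac j{k+1},p\Big)V_j-\frac{\xi_z}{p^2}(p_k-p)+O_p(\varepsilon_k).$$
Insert (10) and (11), and use the Hölder bound to pass from integers to real $x$. This proves a version of the expansion of Bladt et al. (2021) that is uniform in $k$.

**Theorem 3.1.** *Under (H) and (K), the plot of (1) has property (P), with*
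$$\sigma^2=\xi_z^2\Big\{\int_0^1\mathcal K^2(u,p)\,du+\frac{1-p}{p^3}\Big\},\qquad b=\xi_z\Big\{d_1\int_0^1u^r\mathcal K(u,p)\,du-\frac{d_2}{p^2(1+r)}\Big\}.$$

**Examples.**

1. The censored Hill estimator satisfies (K) for every $p\in(0,1)$, with $\sigma^2=\xi^2/p$ and $b=\xi(d_1-d_2/p)/(1+r)$.
2. In the form (1), the two new kernels of Bladt et al. (2021) are $u^{-1}\int_0^u\varphi(v,q)\,dv/\log(1/v)$, with $\varphi=v^{q-1}$ and $\varphi=(v^{q-1}-1)/(1-q)$. They satisfy (K) when $p>1/2$, with any $\alpha\in(1-p,1/2)$.

## 4. Lower bounds for the choice of $k$

In this section the target is $k_n=an^{2r/\nu}$ with an arbitrary $a>0$, which includes (2).

### 4.1. Accuracy and depth

Fix a distribution satisfying (H) and a minimization rule. The idea is to compare different sample sizes from this one distribution. They have different targets, but their top spacings are hard to tell apart.

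Let $T_n$ and $\delta_n$ be positive and slowly varying, constants included, and put
$$s_n=\mathbb P\big(\hat\kappa\le T_nk_n,\ |\log(\hat k/k_n)|\le\delta_n\big),\qquad \Lambda_n=\{I(aT_n)^\nu/\nu\}^{1/2},\qquad w_n=\nu\delta_n(1+\Lambda_n).$$
We show that $\liminf(s_n-w_n)\le0$. For this we may assume that $w_n\le1$ eventually.

Fix $\theta>1$, and let
$$h=\theta\nu\delta_n,\qquad J=\lfloor1/h\rfloor+1,\qquad K=\lfloor\theta T_nk_n\rfloor,\qquad n_i=\lceil n\mathrm e^{-ih/r}\rceil,\quad0\le i<J.$$
All $n_i$ lie in $[n\mathrm e^{-1/r},n]$. Hence $T_{n_i}/T_n$, $\delta_{n_i}/\delta_n$ and $w_{n_i}/w_n$ tend to one uniformly in $i$, and eventually $T_{n_i}k_{n_i}\le K\le u_{n_i}$.

Consecutive values of $\log k_{n_i}$ differ by $2\theta\delta_n+O(1/n)$. So for large $n$ the sets
$$D_i=\{|\log(\hat k^K/k_{n_i})|\le\delta_{n_i}\}$$
are disjoint subsets of the sample space of $(Y_1,\dots,Y_K)$. By (3) and (6), $s_{n_i}\le\widetilde P_{n_i,K}(D_i)+o(1)$ uniformly in $i$.

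The densities $f_i$ of these product laws satisfy $\max_if_i\le f_0+\sum_i(f_{i+1}-f_i)_+$. Together with (7) and $\sum_{j\le K}j^{2r}\sim K^\nu/\nu$, this gives
$$\begin{aligned}
\sum_{i<J}\widetilde P_{n_i,K}(D_i)&\le1+\Big(\frac12+o(1)\Big)\Big(\frac{IK^\nu}\nu\Big)^{1/2}\sum_{i<J-1}(n_{i+1}^{-r}-n_i^{-r})\\
&\le1+\Big(\frac{\mathrm e-1}2+o(1)\Big)\theta^{\nu/2}\Lambda_n.
\end{aligned}$$
Since $1/J\le h$, the average of the $s_{n_i}$ is at most $\theta^{1+\nu/2}w_n+o(1)$. Thus $\min_i(s_{n_i}-w_{n_i})\le\theta^{1+\nu/2}-1+o(1)$. Letting $\theta\downarrow1$ proves the following.

**Theorem 4.1.** *For every distribution satisfying (H), every minimization rule, and all positive slowly varying $T_n$ and $\delta_n$,*
$$\liminf_{n\to\infty}\Big[\mathbb P\big(\hat\kappa\le T_nk_n,\ |\log(\hat k/k_n)|\le\delta_n\big)-\nu\delta_n\Big(1+\sqrt{I(aT_n)^\nu/\nu}\Big)\Big]\le0.$$

For a slowly varying function $\ell$, write $\ell_n=\ell(k_n)$. Taking $T_n=M\ell_n^{1/\nu}$ with $M$ large, and then $\delta_n=\epsilon\ell_n^{-1/2}$ with $\epsilon$ small, gives part (i) below. Part (ii) follows from the case $\ell=1$, applied to the rule $c_0\hat\kappa$.

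**Corollary 4.2.** *Assume (H).*

*(i) Let $\ell$ be slowly varying and eventually at least $1$. No minimization rule satisfies both $\hat\kappa=O_p(k_n\ell_n^{1/\nu})$ and $\log(\hat k/k_n)=o_p(\ell_n^{-1/2})$.*

*(ii) Let $\hat\kappa$ be the minimizer of a criterion, and let $\hat c_n\to_pc_0\in(0,\infty)$ be any statistic of the full sample. Then $\hat c_n\hat\kappa/k_n$ does not tend to $1$ in probability.*

**Examples.**

1. The trimming selector has the form $c(\hat\rho)\,p_{\hat\kappa}^{1/(1-2\hat\rho)}\hat\kappa$, with $c(\cdot)$ positive and continuous. Let $\hat\rho$ be fixed or converge to a negative constant, and suppose the selector were consistent. Then $\hat\kappa\to_p\infty$, so $p_{\hat\kappa}$ stays away from zero by the law of large numbers. Hence $\hat\kappa=O_p(k_n)$, and $p_{\hat\kappa}\to_pp$ by (11). This contradicts (ii). The selector is therefore inconsistent even with the true $\rho$.
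2. Take the censored Hill estimator when the leading second-order term comes from $X$ alone, so that $d_2=-(1-p)d_1\ne0$. Then $Ia^\nu=(1+r)^2/(2r)$ for every $p$. For $\rho=-1$ the bound in Theorem 4.1 is $3\delta(1+\sqrt{2T^3/3})$, which is below $1/2$ for $T=3$ and $\delta=0.03$.

### 4.2. Unknown second-order parameter

Fix $\xi_z,p,d_1,d_2$. For each $r$ in an interval $[r_0,r_1]\subset(0,\infty)$, take a distribution satisfying (H) with these constants. Let the target be $k_n(r)=a(r)n^{2r/\nu}$, with $a$ positive and Lipschitz. Let $\ell$ be continuous and slowly varying with $\ell(x)\to\infty$, and put $\ell_n=\ell(k_n(r))$. Fix one minimization rule, and call $r$ *exceptional* if under the corresponding distribution
$$\hat\kappa=O_p\big(k_n(r)\ell_n^{1/\nu}\big)\qquad\text{and}\qquad\log\{\hat k/k_n(r)\}=o_p\big(\ell_n^{-1/2}\log\ell_n\big).\tag{12}$$

For each positive integer $M$ we shall choose $\tau=\tau(M)>0$, and we put $\epsilon=\tau/\{2(1+2r_1)^2\}$. Let $\mathcal E(M,n_0)$ be the set of $r$ for which
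$$\widetilde P^{\,r}_{n,K}\Big(|\log\{\hat k^K/k_n(r)\}|\le\epsilon\,\ell_n^{-1/2}\log\ell_n\Big)\ge\frac34\tag{13}$$
holds for all $n\ge n_0$ and all integers $K$ between $Mk_n(r)\ell_n^{1/\nu}$ and three times this number. By (3) and (6), every exceptional $r$ lies in one of these countably many sets. We show that each of them is finite.

Otherwise $\mathcal E(M,n_0)$ contains pairs $r$ and $r'=r+h$ with $h\downarrow0$. Along these pairs choose $n\to\infty$ such that $\ell_n\sim\tau^2/h^2$. Put $K=\lfloor2Mk_n(r)\ell_n^{1/\nu}\rfloor$ and $n'=\lceil K(n/K)^{r/r'}\rceil$. Then $1/K=o(h)$, and
$$(K/n')^{r'}=(K/n)^r\{1+O(1/K)\},\qquad \Sigma:=K(K/n)^{2r}\sim\{2Ma(r)\}^\nu\ell_n.$$

We have $\log\{K/k_n(r)\}=\nu^{-1}\log\Sigma-\log a(r)$. The same holds for $(n',r')$ up to $O(1/K)$, with $\nu'=1+2r'$. Subtracting,
$$\log\frac{k_{n'}(r')}{k_n(r)}=\frac{2h}{\nu\nu'}\log\Sigma+O(h)\sim\frac{2\tau}{\nu^2}\,\ell_n^{-1/2}\log\ell_n.$$
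This tends to zero, as does $h\log\ell_n$. So $K$ is admissible in (13) for $(n',r')$ as well. Since $2\tau/\nu^2\ge4\epsilon$, the two events in (13) are eventually disjoint. The two product laws then have total variation distance at least $1/2$.

On the other hand, $u^r(1-u^h)\le h/r$ on $[0,1]$. Hence $|(j/n)^r-(j/n')^{r'}|\le ch(K/n)^r$ for $j\le K$. By (7) the distance is eventually at most $ch\Sigma^{1/2}\le c_M\tau$, where $c_M$ does not depend on $\tau$. Choosing $\tau<1/(2c_M)$ gives a contradiction.

**Theorem 4.3.** *For every family and every $\ell$ as above, and every minimization rule, (12) holds for at most countably many $r$.*

**Remark 4.4.** The exceptional set plays the role of the set of superefficiency in Bahadur (1964). Bounds at individual distributions are possible because the criteria do not involve $n$. Without that restriction, $\Psi_k=|k-k_n|$ would be a criterion.

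## 5. Optimal choice of $k$ from the plot

### 5.1. Location of the minimizers

We now assume only (P) with $b\ne0$, and define $k_n$ by (2). Fix a window $\ell$ and $m\in\{1,2\}$, and put
$$\ell_n=\ell(k_n),\qquad g(r)=\frac{(1+2r)(1+r)^2}{r^2},\qquad N=\frac{\sigma^2\ell_n^m}m.$$

Since $A\varepsilon\le c\varepsilon$, (P) and (4) give, for $0\le s\le\log u_n$,
$$\Gamma(s):=\mathrm e^{s/2}\Delta^mH(\mathrm e^s)=G(s)+\mu(s)+R(s).$$
Here $G$ now denotes the filtered process, whose law is unchanged, and
$$\mu(s)=\Big(\frac r{1+r}\Big)^mb\,n^{-r}\mathrm e^{\nu s/2},\qquad R(s)=O_p\big(\mathrm e^{-\eta s}+|\mu(s)|(\mathrm e^s/n)^\eta\big).\tag{14}$$
With $L(t)=\ell(\mathrm e^t)$, the criterion (5) becomes $S_m(\mathrm e^t;\ell)=\mathrm e^{-t}F(t)$, where
$$F(t)=1+\int_{t-L(t)}^t(t-s)^{m-1}\Gamma(s)^2\,ds.$$
Define $t_*$ by $(\mathrm e^{t_*}/k_n)^\nu=\{g(r)\ell_n\}^m/m$, and write $t=t_*+z$. By (2),
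$$\mu(t)^2=\nu^mN\mathrm e^{\nu z}/(2r).\tag{15}$$
We have to minimize $\mathrm e^{-z}F(t)$.

*The central range.* Fix $z_0\ge1$ and let $-3\log\ell_n\le z\le z_0$. Since $L$ is 1-Lipschitz, $L(t)=\ell_n+O(\log\ell_n)$. We expand $\Gamma^2$ and consider the terms in turn.

The integral $\int_{t_*-\ell_n}^{t_*}(t_*-s)^{m-1}G(s)^2ds$ has mean $N$. Its variance is $O(\ell_n^{2m-1})$, because the covariance of $G^2$ is twice the square of that of $G$. Its weight function differs from the one in $F(t)$, uniformly in $z$, by at most a deterministic function with integral $O(\ell_n^{m-1}\log\ell_n)$. So $G^2$ contributes $N\{1+O_p(\ell_n^{-1/2})\}$.

Since $\int_0^\infty v^{m-1}\mathrm e^{-\nu v}dv=\nu^{-m}$, the term $\mu^2$ contributes $N\mathrm e^{\nu z}/(2r)+o(1)$. The product $\mu G$ contributes at most
$$2\int_{-\infty}^{t_*+z_0}(t_*+z_0-s)^{m-1}|\mu(s)G(s)|\,ds=O_p(N^{1/2}),$$
as is seen by taking expectations.

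In this range $\mathrm e^s/n$ is bounded by a negative power of $n$, while $N=O(\log^2n)$. By (14), $R^2$ therefore contributes $O_p(\ell_n^{m-1})$. The products with $R$ contribute $O_p(N\ell_n^{-1/2})$ by the Cauchy–Schwarz inequality. Altogether,
$$\mathrm e^{-z}F(t)=N\psi(z)\{1+O_p(\ell_n^{-1/2})\},\qquad\psi(z)=\mathrm e^{-z}+\frac{\mathrm e^{2rz}}{2r}.\tag{16}$$
The function $\psi$ is strictly convex with its minimum at $0$.

*The outer ranges.* If $z<-3\log\ell_n$, then $F\ge1$ gives $\mathrm e^{-z}F(t)\ge\ell_n^3$, which is of larger order than $N$.

If $z>z_0$ and $t\le\log u_n$, keep only $s\in[t-1,t]$ in $F(t)$, and let $\|\cdot\|$ be the corresponding weighted $L^2$ norm. Then $\|\mu\|^2\ge cN\mathrm e^{\nu z}$ by (15), and $\|R\|\le O_p(1)+o_p(1)\|\mu\|$ because $u_n/n\to0$. Also
$$\|G\|^2\le\mathrm e^{\nu z}\int_{t_*}^\infty\mathrm e^{-\nu(s-t_*)}G(s)^2ds=O_p(\mathrm e^{\nu z}).$$
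By the triangle inequality, with probability tending to one, $\mathrm e^{-z}F(t)\ge cN\mathrm e^{2rz}$ for all such $z$, where $c$ does not depend on $z_0$. Choose $z_0$ with $c\,\mathrm e^{2rz_0}>2\psi(0)$. Comparison with the integer nearest to $\mathrm e^{t_*}$ and (16) now show that $\log\hat\kappa_m(\ell)-t_*\to_p0$.

*The rate.* Let $|z|\le1$. Then $t$ and $t-L(t)\ge0$ each range over an interval of length at most $2$. Stationarity, (14) and (15) give $\Gamma(t)=\mu(t)+O_p(1)$ and $\Gamma(t-L(t))=O_p(1)$.

The function $F$ is locally Lipschitz. For $m=1$, almost everywhere,
$$F'(t)=\Gamma(t)^2-\{1-L'(t)\}\Gamma(t-L(t))^2=\mu(t)^2+O_p(\ell_n^{1/2}).$$
For $m=2$, expanding $\Gamma^2$ as above,
$$F'(t)=\int_{t-L(t)}^t\Gamma(s)^2ds-\{1-L'(t)\}L(t)\Gamma(t-L(t))^2=\frac{\mu(t)^2}\nu+O_p(\ell_n).$$
In both cases (15) and (16) yield
$$F'(t)-F(t)=N\{\mathrm e^{\nu z}-1+O_p(\ell_n^{-1/2})\}.$$
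So on $|z|\le1$ the criterion strictly decreases to the left, and strictly increases to the right, of an interval around $z=0$ of length $O_p(\ell_n^{-1/2})$. The restriction to integers changes $z$ by $O(\mathrm e^{-t_*})$, which is negligible.

**Theorem 5.1.** *Under (P) with $b\ne0$, for every window $\ell$ and $m=1,2$,*
$$\log\frac{\hat\kappa_m(\ell)}{k_n}=\frac1\nu\log\frac{\{g(r)\ell_n\}^m}m+O_p(\ell_n^{-1/2}).$$

### 5.2. Consistent rules

Theorem 5.1 can be solved for $k_n$ in several ways. With $\hat\kappa_1=\hat\kappa_1(\ell)$, define
$$\hat k(r)=\frac{\hat\kappa_1}{\{g(r)\ell(\hat\kappa_1)\}^{1/(1+2r)}},\qquad\frac1{1+2\hat r}=\log_2\frac{\hat\kappa_1(\ell)}{\hat\kappa_1(\ell/2)},\qquad\hat k^*=\frac{\hat\kappa_1(\ell/\sqrt2)^2}{\hat\kappa_2(\ell)}.$$
An output is set to $1$ if its formula is undefined.

Theorem 5.1 gives $\ell(\hat\kappa_1)=\ell_n+O_p(\log\ell_n)$, and hence $\log\{\hat k(r)/k_n\}=O_p(\ell_n^{-1/2})$. It also gives $\hat r-r=O_p(\ell_n^{-1/2})$. Near the true value, the derivative of $\log\hat k(r)$ in $r$ is $O_p(\log\ell_n)$, which bounds the error of $\hat k(\hat r)$.

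For $\hat k^*$ all unknown quantities cancel, since
$$2\log\frac{g(r)\ell_n}{\sqrt2}-\log\frac{\{g(r)\ell_n\}^2}2=0.$$
Finally, whenever $\hat k/k_n\to_p1$, (P) and the continuity and stationarity of $G$ give
$$\sqrt{k_n}\{H(\hat k)-\xi\}=G(\log k_n)+\operatorname{sgn}(b)\,\sigma/\sqrt{2r}+o_p(1).$$

**Theorem 5.2.** *Let the plot satisfy (P) with $b\ne0$; by Theorem 3.1 this covers (1) under (H) and (K) when $b\neq0$. For every window $\ell$:*

*(i) The rules $\hat k(r)$ and $\hat k(\hat r)$ have depth $O_p(k_n\ell_n^{1/\nu})$, and*
$$\log\frac{\hat k(r)}{k_n}=O_p(\ell_n^{-1/2}),\qquad\log\frac{\hat k(\hat r)}{k_n}=O_p(\ell_n^{-1/2}\log\ell_n).$$

*(ii) $\log(\hat k^*/k_n)=O_p(\ell_n^{-1/2})$. For $\ell=\log$ this is $O_p((\log n)^{-1/2})$.*

*(iii) For each of the three rules, $\sqrt{k_n}\{H(\hat k)-H(k_n)\}\to_p0$.*

Part (i) shows that the orders in Corollary 4.2(i) and Theorem 4.3 are sharp for every window.

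**Remark 5.3.** The noise part of the expected trimmed variance is a constant times $1/k$ (Bladt et al., 2020, Theorem 3.3). Its minimizer is therefore of the order of $k_n$. For the untrimmed plot the noise part is $\sigma^2(\log k)/k$. The logarithm moves the minimizer far enough for consistency, and its coefficient carries the variance of whichever estimator is plotted. Trimming gives up both features.

The general idea of locating a larger sample fraction and scaling back appears in Drees and Kaufmann (1998). A quotient of the same shape as $\hat k^*$ is used by Danielsson et al. (2001), for two bootstrap sample sizes and with a factor that still depends on an estimate of $\rho$.

### 5.3. Rules that see only the plot

It remains to ask whether some other method, of any depth and allowed to use $n$, is faster than $\hat k^*$ for all plots with property (P). Fix $\xi$, $r$ and $b\ne0$, and consider
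$$H_k=\xi+k^{-1/2}G_\theta(\log k)+b(k/n)^r,\tag{17}$$
where $G_\theta$ is the stationary solution of $dG=-\theta G\,dt+dB$, $\theta>0$. This is the process $G_f$ for the power kernel $f(u)=u^{\theta-1/2}$. By the Hölder bound of Section 3.2 these plots satisfy (P), with $\sigma^2=1/(2\theta)$.

Let $\theta,\theta'\in[1/M,M]$ be at distance $h$. Their targets $\log k_n$ differ by at least $h/(\nu M)$. By Girsanov's formula, the laws of the two processes on $[0,\log n]$ have divergence $h^2\log n/(4\theta)+O(h^2)$, where the last term comes from the initial laws. So if $h\to0$ and $\log n\sim\tau^2/h^2$, with $\tau=\tau(M)$ small, the two plots eventually have total variation distance below $1/2$.

Now fix any estimators $\hat k_n$ based on the plot. Consider the $\theta\in[1/M,M]$ for which
$$\mathbb P_\theta\Big(|\log(\hat k_n/k_n)|\le\frac{\tau}{3\nu M\sqrt{\log n}}\Big)\ge\frac34\qquad\text{for all }n\ge n_0.$$
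For two sufficiently close points of this set, and $n$ as above, the two events are disjoint. This contradicts the total variation bound, so the set is finite. Taking the union over $M$ and $n_0$ proves our last result.

**Theorem 5.4.** *For any sequence $\hat k_n$ of measurable functions of the plot (17), the relation $\log(\hat k_n/k_n)=o_p((\log n)^{-1/2})$ holds for at most countably many $\theta$. Hence the rate of $\hat k^*$ with $\ell=\log$ cannot be improved under (P) alone.*

This bound concerns the class (P). It does not apply when the kernel is known, since $\sigma^2$ is then an explicit function of $\xi$ and $p$.

## 6. Conclusion

Under (H), minimizing a criterion of the top spacings and indicators and multiplying by a constant never estimates the optimal $k$ consistently. With minimizers at $T$ times the optimum, the best relative error has order $T^{\rho-1/2}$ when $\rho$ is known. When $\rho$ is unknown it has order $T^{\rho-1/2}\log T$, apart from countably many values. Variances of the untrimmed plot attain these orders for $T=\ell_n^{1/\nu}$ and any window $\ell$. The rule $\hat k^*$ gives a consistent choice of $k$ for every kernel satisfying (K) with $b\ne0$.

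The lower bounds concern the selected threshold, and we have not quantified the resulting mean squared error of an inconsistent rule. The censored Hill estimator is covered at every level of censoring, but the two singular kernels of Bladt et al. (2021) are covered only for $p>1/2$. The rates are logarithmic, and we make no claim about small samples. It would be interesting to verify (P) for other estimators and for dependent data, since Theorem 5.2 would then apply without change.
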